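# Which Dissimilarities Allow Non-Local Means to Be Non-Local under Poisson Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Non-Local Means Poisson Filter is known to converge at the optimal rate when its search window is so small that a plain average is already optimal. We ask what the weights can achieve in a larger window. Let the image have $n$ pixels and Hölder smoothness $\beta\le1$, and let the window cover a fixed fraction of it. For the Euclidean, Anscombe and likelihood ratio dissimilarities, and for every other one of polynomial growth that vanishes on equal counts and is positive elsewhere, the optimally tuned filter has worst-case Mean Squared Error of exact order $\ln\ln n/\ln n$. The signed dissimilarity $(i-j)^2-i-j$ gives the order $(\ln n/n)^{\beta/(2\beta+1)}$. No pixelwise dissimilarity does better, even if an "Oracle" converts the patch scores into weights.

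**Keywords.** Non-Local Means · Poisson noise · Patch similarity · Search window · "Oracle" weights

## 1 Introduction

The Non-Local Means Filter of Buades, Coll and Morel (2005 [4]) restores a pixel by averaging the pixels whose patches resemble its own, wherever they lie. Under Gaussian noise, the expected squared distance between two noisy patches equals the clean one plus a constant. Under Poisson noise the extra term depends on the signal, and several ways of comparing counts are in use. They include the distance after the transformation of Anscombe (1948 [1]) and the likelihood ratio of Deledalle, Denis and Tupin (2012 [6]). Jin, Grama and Liu (2013 [11]) keep the Euclidean distance and subtract twice the mean intensity of the search window.

The filter of [11], with a checkerboard splitting of the pixels, attains the minimax rate $n^{-2\beta/(2\beta+2)}$ when the window has radius of order $n^{-1/(2\beta+2)}$. See also Jin, Grama and Liu (2018 [12], 2021 [13]). At this radius constant weights attain the same rate, so the result cannot distinguish one dissimilarity from another. For Gaussian noise, Maleki, Narayan and Baraniuk (2012 [15]) and Arias-Castro, Salmon and Willett (2012 [2]) obtained rates for images with edges, and [2] argues that an unlocalized search can perform poorly. Postec, Froment and Vedel (2013 [16]) found experimentally that the bias grows with the window, because noise disturbs the ranking of the patches. They suggested that another similarity criterion might cure this.

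In this paper we determine, for Poisson noise, how far the choice of the dissimilarity can compensate for a large window. We first show that any dissimilarity which distinguishes one photon from none gives at best a logarithmic rate in a window of fixed size, at every light level. For the classical dissimilarities we find the exact rate. We then obtain a polynomial rate with a signed dissimilarity, and prove that it is the best possible among all pixelwise dissimilarities. We know of no earlier matching upper and lower bounds for large windows on Hölder classes.

Some of the ingredients are known. Heteroskedastic noise distorts Gaussian kernel weights, see Landa, Coifman and Kluger (2021 [14]). The statistic $(i-j)^2-i-j$ is used for distribution testing by Chan, Diakonikolas, Valiant and Valiant (2014 [5]), and for block matching by Duhme, Schiefelbein, Büther and Jiang (2026 [8]). Proper losses computed from samples are studied by Frongillo, Kimpara and Waggoner (2022 [10]). The counting argument of Section 6.5 follows the usual analysis of the generalized random energy model of Derrida (1985 [7]). Our contribution is the rates and their optimality.

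Section 2 introduces the "Oracle" weights and gives the logarithmic rates. Section 3 constructs the optimal filter. Section 4 shows that the gap between logarithmic and polynomial rates persists without the splitting. Section 5 concludes, and the proofs are collected in Section 6.

## 2 The "Oracle" weights

### 2.1 Some notations

Let $\mathbf I=\{1/N,\dots,1\}^2$, $n=N^2$ and $\ell=\ln n$, and let $\|\cdot\|$ be the supremum norm. We observe independent Poisson counts $Y(x)$ with means $f(x)$, $x\in\mathbf I$. Fix $0<\beta\le1$, $L>0$ and $J=[\Gamma_0,\Gamma]$ with $0<\Gamma_0<\Gamma$. The class $\mathcal F$ consists of the functions $f:[0,1]^2\to J$ such that $|f(x)-f(y)|\le L\|x-y\|^\beta$.

We estimate $f$ at a pixel $x_0\in[1/3,2/3]^2$. The search window has radius
$$h=h_0n^{-\alpha},\qquad 0<h_0\le \frac14,\quad 0\le\alpha\le\frac1{2\beta+2}.$$
The largest $\alpha$ is the choice of [11], and $\alpha=0$ is the non-local case. The patch radius $\eta$ is any multiple of $1/N$ in $[1/N,h/12]$.

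We use the splitting of [11]. A pixel $x$ is even or odd according to the parity of the sum of the coordinates of $N(x-x_0)$. Put
$$\mathbf W=\{x\text{ even}:0<\|x-x_0\|\le h\},\qquad \mathbf P=\{u:x_0+u\text{ odd},\ \|u\|\le\eta\}.$$
The patch at $x$ is $x+\mathbf P$, and its size is $m=|\mathbf P|\asymp n\eta^2$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $\eta$ or $f$. All bounds are meant for large $n$.

### 2.2 Dissimilarities and filters

A *dissimilarity* is a function $d:\mathbb N^2\to\mathbb R$ such that $|d(i,j)|\le C(1+i+j)^p$ for some $p\ge1$, and which is not the sum of a function of $i$ and a function of $j$. It defines the scores
$$S(x)=\sum_{u\in\mathbf P}d\big(Y(x_0+u),Y(x+u)\big),\qquad x\in\mathbf W.$$
We call $d$ *classical* if $d(i,i)=0$ and $d(i,j)>0$ for $i\ne j$. Examples are
$$(i-j)^2,\qquad \Big(\sqrt{i+3/8}-\sqrt{j+3/8}\Big)^2,\qquad i\ln i+j\ln j-(i+j)\ln\frac{i+j}2 .$$

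A filter is an estimator $\widehat f(x_0)=\sum_{x\in\mathbf W\cup\{x_0\}}w(x)Y(x)$, where the weights are nonnegative, sum to one, and use only the odd counts. Given these counts, its Mean Squared Error is
$$\Big(\sum_x w(x)\big(f(x)-f(x_0)\big)\Big)^2+\sum_x w(x)^2f(x).\tag{1}$$
It is a *kernel filter* if $w$ is proportional on $\mathbf W$ to $\phi(S(x))$, where $\phi$ is deterministic, positive and nonincreasing. The central weight $w(x_0)$ is unrestricted. The usual choice is
$$w(x)\propto e^{-S(x)/(mH^2)}\quad(x\in\mathbf W),\qquad w(x_0)=0.\tag{2}$$
Let $R_n(d)$ be the infimum, over $\eta$ and all kernel filters, of $\sup_{f\in\mathcal F}\mathbb E(\widehat f(x_0)-f(x_0))^2$.

The mean dissimilarity of two independent counts, and its slope on the diagonal, are
$$D(\lambda,\mu)=e^{-\lambda-\mu}\sum_{i,j}d(i,j)\frac{\lambda^i\mu^j}{i!\,j!},\qquad \kappa(\lambda)=\partial_2D(\lambda,\lambda).$$
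We say that $d$ is *calibrated* if $\kappa\equiv0$. The function $\kappa$ is entire and
$$\kappa(0)=d(0,1)-d(0,0).\tag{3}$$
Hence, if $d(0,1)\ne d(0,0)$, then $\kappa$ has only finitely many zeros in $J$, however bright $J$ may be. In particular **no classical dissimilarity is calibrated**. For the Euclidean one,
$$D(\lambda,\mu)=(\mu-\lambda+\tfrac12)^2+2\lambda-\tfrac14,$$
so the best match is half a photon too dark.

### 2.3 Logarithmic rates

Weights are *monotone* if $S(x)\le S(x')$ implies $w(x)\ge w(x')$ for $x,x'\in\mathbf W$. The "Oracle" knows $f$ and picks the monotone weights that minimize (1). Let $R_n^*(d)$ be its worst-case risk on $\mathcal F$, minimized over $\eta$. Then $R_n^*(d)\le R_n(d)$.

A lower bound on $R_n^*$ covers every kernel, threshold and bandwidth chosen from the odd counts. In particular it covers the filter of [11, Theorem 3], whose weights are proportional to $\exp(-(S(x)/m-2\bar f)^+/H^2)$, where $d$ is Euclidean and $\bar f$ is the mean odd count of the window.

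**Theorem 1.** *Assume that $d$ is not calibrated.*

*(a) If $\alpha=0$, then $R_n^*(d)\ge(\ln n)^{-A}$ for some constant $A$. If moreover $d\ge0$, then $R_n^*(d)\ge c(\ln n)^{-2}$.*

*(b) If $\alpha>0$, then $R_n^*(d)$ and $R_n(d)$ are both $n^{-2\alpha\beta+o(1)}$.*

The proof is given in Sections 6.2 and 6.5. The exponent in (b) is that of the unweighted mean over the window. For classical dissimilarities the logarithmic rate can be found exactly.

**Theorem 2.** *Assume that $d$ is classical and $\alpha=0$. Then*
$$c\,\frac{\ln\ln n}{\ln n}\le R_n(d)\le C\,\frac{\ln\ln n}{\ln n}.$$
*The upper bound is attained by the weights (2) with $m\asymp\ln n$ and $H$ small enough.*

The proof is given in Section 6.3.

## 3 A calibrated Non-Local Means Poisson Filter

### 3.1 Construction of the filter

We say that $d$ is *strictly proper* if $D(\lambda,\mu)>D(\lambda,\lambda)$ for all $\lambda\ne\mu$ in $J$. Such a dissimilarity is calibrated. The basic example is
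$$d_*(i,j)=(i-j)^2-i-j,\qquad D(\lambda,\mu)=(\lambda-\mu)^2.$$
It satisfies $d_*(0,1)=d_*(0,0)$, as (3) requires, and it is negative on equal nonzero counts. In terms of [11], using $d_*$ in (2) amounts to replacing $2\bar f$ by the sum of the mean counts of the two patches and dropping the positive part.

### 3.2 Convergence and optimality theorems

Put
$$\tau=\Big(\frac{\ln n}{n}\Big)^{\frac{\beta}{2\beta+1}}.$$

**Theorem 3.** *Assume that $\alpha<1/(4\beta+2)$ and that $d$ is strictly proper. Use the weights (2) with $\eta\asymp(\ln n/n)^{1/(4\beta+2)}$ and $H^2=A\tau/\ln n$, where $A$ is a large constant. Then, for some $k=k(d,J)\ge2$,*
$$\sup_{f\in\mathcal F}\mathbb E\big(\widehat f(x_0)-f(x_0)\big)^2\le C\tau^{2/k}.$$
*For $d=d_*$ we can take $k=2$.*

The proof is given in Section 6.4. The next theorem shows that the bound for $d_*$ cannot be improved, not even in its logarithmic factor.

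**Theorem 4.** *Let $d$ be any dissimilarity.*

*(a) If $\alpha<1/(4\beta+2)$, then $R_n^*(d)\ge c\tau$. In particular $R_n^*(d_*)\asymp R_n(d_*)\asymp\tau$.*

*(b) If $\alpha\ge1/(4\beta+2)$, then $R_n^*(d)$ and $R_n(d)$ are both $n^{-2\alpha\beta+o(1)}$.*

The proof is given in Section 6.5. The orders of $R_n$ are summarized below.

| Window | Classical $d$ | Best $d$ |
|---|---|---|
| $\alpha=0$ | $\ln\ln n/\ln n$ | $(\ln n/n)^{\beta/(2\beta+1)}$ |
| $0<\alpha<\frac1{4\beta+2}$ | $n^{-2\alpha\beta+o(1)}$ | $(\ln n/n)^{\beta/(2\beta+1)}$ |
| $\frac1{4\beta+2}\le\alpha\le\frac1{2\beta+2}$ | $n^{-2\alpha\beta+o(1)}$ | $n^{-2\alpha\beta+o(1)}$ |

## 4 The filter without splitting

In practice the same counts serve for the weights and for the average. We call *unsplit* the filter (2) obtained by removing the parity conditions from $\mathbf W$ and $\mathbf P$. Formula (1) then fails, but the gap between the two kinds of dissimilarities remains.

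**Theorem 5.** *(a) If $d$ is not calibrated and $\alpha=0$, there is a constant $A$ such that the unsplit filter has worst-case risk at least $(\ln n)^{-A}$, for all deterministic $\eta$ and $H$.*

*(b) Theorem 3 holds for the unsplit filter.*

The proof is given in Section 6.6.

## 5 Conclusion

It seems natural to require that equal counts, and only those, be at distance zero. Under Poisson noise this requirement reduces a non-local search to a logarithmic rate. Giving it up restores a polynomial rate, and the corrected Euclidean distance is the optimal choice. Even this choice misses the minimax rate: for Lipschitz images the order is $(\ln n/n)^{1/3}$ instead of $n^{-1/2}$. Thus no pixelwise dissimilarity can fully replace the tuning of the window.

These are asymptotic worst-case results at a point. They do not cover scores computed from a prefiltered image or from patch means, which are not sums of pixelwise terms.

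## 6 Appendix: Proofs of the main results

### 6.1 Preliminary lemmas

We write "whp" for "with probability tending to one", $w(\mathbf A)=\sum_{x\in\mathbf A}w(x)$, and $Q=(Y(x_0+u))_{u\in\mathbf P}$ for the counts of the reference patch. In the lower bounds $\eta=\eta_n$ is an arbitrary sequence, and we pass to subsequences when needed.

**Test images.** Let $\psi(t)=\min\{1,(2-2t)^+\}$. For $\mu$ inside $J$, a sign $\varsigma=\pm1$ and a small $\delta>0$, put
$$f(x)=\mu+\varsigma\delta\,\psi(\|x-x_0\|/r),\qquad 2(\delta/L)^{1/\beta}\le r\le h/4.\tag{4}$$
Then $f\in\mathcal F$. Unless stated otherwise, $r=2(\delta/L)^{1/\beta}$. Define
$$\mathbf B=\{x\in\mathbf W:\|x-x_0\|\le3r/4\},\qquad \mathbf G=\{x\in\mathbf W:x^{(1)}-x_0^{(1)}>h/2\}.$$
We have $|\mathbf G|\asymp nh^2$, $|\mathbf B|\le Cnr^2$ and $|\mathbf B|\le|\mathbf G|/2$. The patches centred in $\mathbf G$ have intensity $\mu$ and do not meet the reference patch. So for $x\in\mathbf B$ and $x'\in\mathbf G$,
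$$\mathbb ES(x)-\mathbb ES(x')=\sum_{u\in\mathbf P}\big[D(f(x_0+u),f(x+u))-D(f(x_0+u),\mu)\big].\tag{5}$$

**Lemma 1.** *For the image (4), if $w(\mathbf B)\le w(\mathbf G)$, then (1) is at least $\min\{\Gamma_0/4,\delta^2/64\}$.*

*Proof.* If $w(x_0)\ge1/2$, the second term of (1) is at least $\Gamma_0/4$. Otherwise $w(\mathbf W\setminus\mathbf B)\ge1/4$. The differences $f(x)-f(x_0)$ all have the same sign, and their modulus is at least $\delta/2$ on $\mathbf W\setminus\mathbf B$. ∎

**Large patches.** Let $m_*=\ell^{6p+4}$. When $m\ge m_*$ we replace $d(i,j)$ by $d(i\wedge\lfloor\ell\rfloor,j\wedge\lfloor\ell\rfloor)$, which is $O(\ell^p)$. The probability that some count exceeds $\ell$ is smaller than any power of $1/n$. So are the resulting changes in the risks and in the moments of the scores, and we omit them.

A *local sum* is a sum of $O(m)$ centred variables bounded by $O(\ell^p)$, where each variable depends on the data at one or two pixels and each pixel is used $O(1)$ times.

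**Lemma 2.** *Let $m\ge m_*$. For fixed $\theta\in\mathbb R$ and $t,v>0$, uniformly over local sums $\Sigma$,*
$$\mathbb E\,e^{\theta\sqrt{\ell/m}\,\Sigma}=(1+o(1))\,n^{\theta^2\operatorname{Var}\Sigma/(2m)}.$$
*If $\operatorname{Var}\Sigma\le vm$, then $\mathbb P(|\Sigma|\ge t\sqrt{m\ell})\le3n^{-t^2/(2v)}$.*

*Proof.* We use a bound of Féray, Méliot and Nikeghbali [9, Chapter 9]: if $M$ variables are bounded by $K$ and have a dependency graph of maximal degree $q$, the $j$-th cumulant of their sum has modulus at most $2^{j-1}j^{j-2}M(q+1)^{j-1}K^j$. Since $j^j\le e^jj!$, the cumulant series converges at $\theta\sqrt{\ell/m}$. Its terms of order $j\ge3$ add up to $O(\ell^{3p+3/2}m^{-1/2})=o(1)$. The tail bound is Markov's inequality with $\theta=\pm t/v$. ∎

In particular, with probability $1-O(n^{-3})$,
$$\max_{x\in\mathbf W}|S(x)-\mathbb ES(x)|\le C\sqrt{m\ell}.\tag{6}$$
Also, the largest modulus of $n$ local sums whose variances are uniformly $o(m)$ is $o_{\mathbb P}(\sqrt{m\ell})$.

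**Small patches.** For $x\in\mathbf W$, the pairs $\{x_0+u,x+u\}$ are the edges of a disjoint union of paths. Colouring the edges alternately gives a partition
$$\mathbf P=\mathbf P_1\cup\mathbf P_2\tag{7}$$
such that the pairs within each class are disjoint. Let $\mathbf B_0=\{x\in\mathbf W:\|x-x_0\|\le4\eta\}$.

**Lemma 3.** *Let $m\le m_*$, and let $f$ be given by (4), with $\delta=0$ allowed. The following bounds hold simultaneously for all monotone weights.*

*(a) If $m\delta^2=o(\ell)$, then whp $w(\mathbf B_0)\le n^{-c}w(\mathbf G)$.*

*(b) Let $\varsigma=-1$, $m\delta\le1$, $0<\theta\le1$ and $\mathbf A\subset\mathbf W\setminus\mathbf B_0$. Then $w(\mathbf A)\le\theta w(\mathbf G)$ with probability at least $1-C\ell m|\mathbf A|/(\theta|\mathbf G|)-o(1)$.*

*Proof.* Choose $K\ge c|\mathbf G|/m\ge n^{c}$ pixels of $\mathbf G$ with disjoint patches. Given $Q$, their scores are independent with a common distribution function $F$. Write them as $F^{-1}(U_i)$ with independent uniform $U_i$, and let $\mathcal N(t)=|\{i:U_i\le t\}|$. Exactly $\mathcal N(F(s))$ of these scores are at most $s$. Consider the $O(\ell)$ numbers $t_j=2^j\ell/K\le1$, $j\ge0$. By Chebyshev's inequality, with probability at least $1-8/\ell$,
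$$\mathcal N(t_j)\ge Kt_j/2\quad\text{for all }j.\tag{8}$$

(a) For $x\in\mathbf B_0$ write $S(x)=S_1+S_2$ according to (7). Let $F_j$ be the distribution function, given $Q$, of $\sum_{u\in\mathbf P_j}d(Q_u,Y'_u)$, where the $Y'_u$ are new independent counts of mean $\mu$. Then $F(S(x))\ge F_1(S_1)F_2(S_2)$.

Given $(Q_u)_{u\in\mathbf P_j}$, the counts $Y(x+u)$, $u\in\mathbf P_j$, are independent Poisson variables. If their means were $\mu$, the event $F_j(S_j)\le\sqrt t$ would have probability at most $\sqrt t$. Their likelihood ratio with respect to that case has second moment at most $e^{m\delta^2/\Gamma_0}$. By the Cauchy–Schwarz inequality,
$$\mathbb P\big(F(S(x))\le t\big)\le2t^{1/4}e^{m\delta^2/(2\Gamma_0)}.$$
Since $|\mathbf B_0|\le Cm$, whp $F(S(x))>K^{-1/2}$ for all $x\in\mathbf B_0$. By (8), for each such $x$ at least $\sqrt K/4$ pixels of $\mathbf G$ have weight at least $w(x)$. Hence $w(\mathbf B_0)\le CmK^{-1/2}w(\mathbf G)$.

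(b) A patch centred in $\mathbf A$ is independent of $Q$. As $\mu-\delta\le f\le\mu$, its likelihood ratio with respect to intensity $\mu$ is at most $e^{m\delta}\le e$. So $\mathcal N_{\mathbf A}(t)=|\{x\in\mathbf A:F(S(x))\le t\}|$ has mean at most $e|\mathbf A|t$. By Markov's inequality, with the stated probability, (8) holds, $\mathcal N_{\mathbf A}(t_0)=0$, and $\mathcal N_{\mathbf A}(2t_j)\le\theta Kt_j/2$ for all $j$. Then $\mathcal N_{\mathbf A}\le\theta\mathcal N$ on $[0,1]$, and therefore
$$|\{x\in\mathbf A:S(x)\le s\}|\le\theta\,|\{x\in\mathbf G:S(x)\le s\}|\quad\text{for all }s.$$
On $\mathbf W$, monotone weights are nonnegative combinations of the indicators of the sets $\{S\le s\}$. This proves (b). ∎

### 6.2 Proof of Theorem 1(a)

Choose $\mu$ inside $J$ with $\kappa(\mu)\ne0$, and put $\varsigma=\operatorname{sign}\kappa(\mu)$ and $r=h/4$. Let $\delta$ be a constant so small that $\varsigma\,\partial_2D\ge|\kappa(\mu)|/2$ on $[\mu-\delta,\mu+\delta]^2$. Every term of (5) is then nonnegative. The terms with $\|u\|\le r/8$ number at least $cm$, and for them $|f(x+u)-\mu|\ge\delta/4$. Thus, for a constant $c_1>0$,
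$$\mathbb ES(x)-\mathbb ES(x')\ge2c_1m\qquad(x\in\mathbf B,\ x'\in\mathbf G).\tag{9}$$
If $m\ge m_*$, then (6) shows that whp all scores in $\mathbf B$ exceed all scores in $\mathbf G$. So $w(\mathbf B)\le w(\mathbf G)$, and the risk is at least $c$ by Lemma 1.

If $d\ge0$, the risk is at least $c$ as soon as $m\ge C_0\ell$, for a large constant $C_0$. Indeed, the inequality $e^{-y}\le1-y+y^2/2$ gives, for independent $\xi_i\ge0$,
$$\mathbb P\Big(\sum(\xi_i-\mathbb E\xi_i)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb E\xi_i^2}\Big).$$
Applied to the two classes (7), this yields $\mathbb P(S(x)\le\mathbb ES(x)-c_1m)\le2e^{-cm}\le n^{-2}$. By the inequalities of Chebyshev and Markov, whp at least half of the $x'\in\mathbf G$ satisfy $S(x')\le\mathbb ES(x')+c_1m$. As $|\mathbf B|\le|\mathbf G|/2$, we again get $w(\mathbf B)\le w(\mathbf G)$ whp.

It remains to treat $m<m_0$, where $m_0=m_*$ in general and $m_0=C_0\ell$ if $d\ge0$. Take a new image (4), with $\varsigma=-1$ and $\delta=\varepsilon/m_0$. Since $\beta\le1$,
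$$\ell m|\mathbf B|/|\mathbf G|\le C\ell m\delta^2\le C\varepsilon^2.$$
For a small constant $\varepsilon$, Lemma 3 with $\mathbf A=\mathbf B\setminus\mathbf B_0$ and $\theta=1/2$ gives $w(\mathbf B)\le w(\mathbf G)$ with probability at least $1/2$. By Lemma 1 the risk is at least $cm_0^{-2}$. ∎

### 6.3 Proof of Theorem 2

Write $\pi_\nu$ for the Poisson law of mean $\nu$.

**Lower bound.** By Section 6.2 we may assume $m<C_0\ell$. Let $\lambda$ be the midpoint of $J$ and $\delta^2=\varepsilon\ln\ell/\ell$. Let $f_\pm$ be the images (4) with backgrounds $\mu_\pm=\lambda\pm\delta$ and $f_\pm(x_0)=\lambda$. Both equal $\lambda$ on the reference patch. We realize the two observed images with the same $Q$, and independently elsewhere. We shall show that the filter fails on one of them.

Tile the grid with squares of $2N\eta\times2N\eta$ pixels. The *mass* of a tile is the sum of $\phi(S(x))$ over its even pixels. It is a fixed function of $Q$ and of the $k\le Cm$ counts in the patches of these pixels. Choose $K\ge c\eta^{-2}$ tiles whose even pixels lie in $\mathbf G$ and which use disjoint sets of counts. Let $Z_\pm$ be their total masses in the two images, and let $Z=Z_++Z_-$.

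At most $Cr^2\eta^{-2}$ tiles meet $\mathbf B\setminus\mathbf B_0$. Fix one of them, in either image, and call its mass $\Phi$. Its $k$ counts are independent of $(Q,Z)$. Let $\nu$ be their largest mean. All their means are within $C\eta^\beta=o(1/k)$ of $\nu$, so their joint law is at most $2\pi_\nu^{\otimes k}$. Writing $\nu=\mu_-^{1-t}\mu_+^t$ with $t\in[0,1]$, we have
$$\pi_\nu^{\otimes k}=e^{k((1-t)\mu_-+t\mu_+-\nu)}\big(\pi_{\mu_-}^{\otimes k}\big)^{1-t}\big(\pi_{\mu_+}^{\otimes k}\big)^{t}\le e^{Cm\delta^2}\big(\pi_{\mu_-}^{\otimes k}+\pi_{\mu_+}^{\otimes k}\big).$$
If $\Phi_\pm$ is the mass of one more independent tile of intensity $\mu_\pm$, exchangeability gives $\mathbb E[\Phi_\pm/(\Phi_\pm+Z_\pm)]=1/(K+1)$. Consequently
$$\mathbb E\frac{\Phi}{\Phi+Z}\le\frac{4e^{Cm\delta^2}}{K}.$$
Let $\Psi$ be the total mass of all these tiles in both images. As $t\mapsto t/(t+Z)$ is subadditive,
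$$\mathbb E\frac{\Psi}{\Psi+Z}\le Cr^2e^{Cm\delta^2}\le C\delta^2\ell^{CC_0\varepsilon}\to0$$
for a small constant $\varepsilon$. So whp $\Psi\le Z/4\le\max(Z_+,Z_-)/2$. Together with Lemma 3(a), this shows that whp $w(\mathbf B)\le w(\mathbf G)$ in at least one of the two images. By Lemma 1 the two risks add up to at least $c\delta^2$.

**Upper bound.** Take $\varepsilon\ell/2\le m\le\varepsilon\ell$ with a small constant $\varepsilon$. As $H\to0$, the weights (2) tend to the uniform weights on the minimizers of $S$. For fixed $n$ the risks converge uniformly on $\mathcal F$, because (1) is bounded and Lipschitz in $w$, and the laws of $Y$ form a tight family on a discrete set. It is therefore enough to study the limiting weights. Call $x$ a *match* if the counts of its patch equal $Q$. Since $d$ is classical, the minimizers are exactly the matches whenever there is one.

Let $\lambda=f(x_0)$, let $\bar Q$ be the mean of $Q$, and put $e_n=C_1\sqrt{\ln m/m}$. For large $C_1$, with probability $1-O(1/m)$ we have $|\bar Q-\lambda|\le e_n$ and $\sum Q_u^2\le C_1m$. Fix such a $Q$ and put $q(\nu)=\prod_u\pi_\nu(Q_u)$. Then $q(\bar Q)\ge e^{-Cm}\ge n^{-1/4}$, and for $\nu\in J$,
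$$\ln\frac{q(\bar Q)}{q(\nu)}=m\Big(\bar Q\ln\frac{\bar Q}{\nu}-\bar Q+\nu\Big)\asymp m(\nu-\bar Q)^2.\tag{10}$$
Since $m\eta^\beta\to0$, a pixel with $\|x-x_0\|>2\eta$ is a match with conditional probability between $q(f(x))/2$ and $2q(f(x))$.

On the region $2\eta<\|x-x_0\|\le m^{-1/(2\beta)}$ we have $|f(x)-\bar Q|\le2e_n$. This region contains the centres of at least $cnm^{-1-1/\beta}$ disjoint patches. By (10) and Chebyshev's inequality, with probability $1-O(n^{-1/2})$ the number of matches is at least
$$Z_0=nm^{-C_2}q(\bar Q)\ge n^{1/2},$$
where $C_2$ is a constant. By (10) again, for large $C_3$ the expected number of matches with $|f(x)-\lambda|>C_3e_n$ is at most $Z_0/m$. Their expected total weight is thus $O(1/m)$. Formula (1) now bounds the risk by $C(e_n^2+1/m+n^{-1/2})\le C\ln\ell/\ell$. ∎

### 6.4 Proof of Theorem 3

Let $\Delta(\lambda,\mu)=D(\lambda,\mu)-D(\lambda,\lambda)$. For some $k\ge2$ we have, on $J^2$,
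$$c|\lambda-\mu|^k\le\Delta(\lambda,\mu)\le C(\lambda-\mu)^2.\tag{11}$$
The upper bound follows from $\kappa\equiv0$. The lower bound is Łojasiewicz's inequality [3, Section 6]: if $F_1,F_2$ are real analytic near a compact rectangle, on which every zero of $F_1$ is a zero of $F_2$, then $|F_1|\ge c|F_2|^k$ there for some $k$. For $d_*$, (11) holds with $k=2$.

Our choice of $\eta$ gives $m\asymp\ell/\tau^2$ and $\sqrt{\ell/m}\asymp\eta^{2\beta}\asymp\tau$. Put
$$\bar\Delta(x)=\frac1m\sum_{u\in\mathbf P}\Delta\big(f(x_0+u),f(x+u)\big)\ge0.$$
On the event (6), $S(x)/m$ equals $\bar\Delta(x)+O(\tau)$ plus a term that does not depend on $x$. At least $cm$ pixels of $\mathbf W$ satisfy $\|x-x_0\|\le\eta$, and for them $\bar\Delta(x)\le C\tau$ by (11). Keeping only these pixels in the normalization of (2), we get
$$w(x)\le\frac Cm\,n^{(C_1-\bar\Delta(x)/\tau)/A},$$
where $C_1$ does not depend on $A$.

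If $C_1/A\le\beta/(2\beta+1)$, then $\sum w(x)^2\le\max w(x)\le C\tau$. The pixels with $\bar\Delta(x)>(C_1+A)\tau$ have total weight at most $C/m$. For the others, (11) and the Hölder condition give
$$|f(x)-f(x_0)|\le2L\eta^\beta+C\tau^{1/k}\le C\tau^{1/k}.$$
So (1) is at most $C\tau^{2/k}$ on the event (6). It is at most $\Gamma^2+\Gamma$ on the complement, which has probability $O(n^{-3})$. ∎

### 6.5 Proof of Theorems 1(b) and 4

**Lemma 4.** *Let $\alpha<\varrho<1/2$ and $r=2(\delta/L)^{1/\beta}=n^{-\varrho+o(1)}$. There is $\varepsilon_0>0$, depending only on $d,J,\alpha,\varrho$, such that $R_n^*(d)\ge c\delta^2$ if either $d$ is not calibrated or $\delta^4nr^2\le\varepsilon_0\ell$.*

The theorems follow from this lemma. For Theorem 4(a) take $\delta^2=\varepsilon\tau$ with $\varepsilon$ small, so that $\varrho=1/(4\beta+2)$. For Theorems 1(b) and 4(b) take $r=n^{-\varrho}$ with $\varrho$ arbitrarily close to $\alpha$; in the second case $\delta^4nr^2\to0$. The matching upper bound is given by constant weights, whose risk is at most $L^2h^{2\beta}+\Gamma/|\mathbf W|\le Cn^{-2\alpha\beta}$.

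*Proof of Lemma 4.* Put $g=1-2\alpha$ and $b=1-2\varrho<g$, so that $|\mathbf G|=n^{g+o(1)}$ and $|\mathbf B|=n^{b+o(1)}$. If $m<m_*$, the claim follows from Lemmas 1 and 3 with $\varsigma=-1$, $\mathbf A=\mathbf B\setminus\mathbf B_0$ and $\theta=1/2$. So assume $m\ge m_*$ and, along a subsequence, $m=n^{a+o(1)}$. Let $t_*=\sqrt{(b-a)^+}$.

*Step 1: the flat image.* Let $Y^0$ be an image of constant intensity $\mu$, with scores $S^0$. Write the Hoeffding decomposition under $\pi_\mu\otimes\pi_\mu$ as
$$d(i,j)=d_0+d_1(i)+d_2(j)+d_{12}(i,j),$$
where $d_1,d_2$ are centred and $d_{12}$ is centred in each variable. Let $\sigma_2,\sigma_{12}$ be the standard deviations of $d_2,d_{12}$. They converge to their values for the untruncated $d$.

There is $j$ such that $d(\cdot,j)-d(\cdot,0)$ is not constant, so the limit of $\sigma_{12}$ is positive. The $\pi_\mu$-mean of this difference is a nonzero entire function of $\mu$, so the limit of $\sigma_2$ is positive for all but finitely many $\mu\in J$. Fix such a $\mu$ inside $J$, with $\kappa(\mu)\ne0$ if $d$ is not calibrated. Define
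$$X(x)=-\frac{\sum_ud_{12}(Y^0(x_0+u),Y^0(x+u))}{\sigma_{12}\sqrt{2m\ell}},\qquad V(x)=-\frac{\sum_ud_2(Y^0(x+u))}{\sigma_2\sqrt{2m\ell}},$$
and $\Xi=\sigma_{12}X+\sigma_2V$. Then $S^0(x)+\sqrt{2m\ell}\,\Xi(x)$ does not depend on $x$.

A term $d_{12}$ is uncorrelated with any variable that does not involve both of its pixels. Hence $X(x)$ and $V(x)$ have variance $1/(2\ell)$, and every $X(x)$ is uncorrelated with every $V(x')$. For distinct $x,x'\in\mathbf G$, the variables $X(x)$ and $X(x')$ are uncorrelated. So are $V(x)$ and $V(x')$ if the two patches are disjoint. For fixed $s,t$, Lemma 2 gives
$$\mathbb E\,n^{2sX(x)+2tV(x)}=(1+o(1))\,n^{s^2+t^2}.\tag{12}$$

*Step 2: three counts.* For fixed $s,t\ge0$ and $\varepsilon>0$, the following hold whp.

(i) $\max_{\mathbf B}V\le t_*+\varepsilon$.

(ii) At most $n^{b-s^2-t^2+\varepsilon}$ pixels of $\mathbf B$ satisfy $X^+\ge s$ and $V^+\ge t$.

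(iii) If $s^2+t^2<g$ and $t\le t_*$, at least $n^{g-s^2-t^2-\varepsilon}$ pixels of $\mathbf G$ satisfy $X\ge s-\varepsilon$ and $V\ge t-\varepsilon$.

Claim (ii) follows from (12) and Markov's inequality, since these pixels satisfy $sX+tV\ge s^2+t^2$.

For (i), take an $\eta/\ell$-net of $\mathbf B$ with $O((1+r\ell/\eta)^2)=n^{t_*^2+o(1)}$ points. By (12), whp $V\le t_*+\varepsilon/2$ on the net. Two patches whose centres are within $\eta/\ell$ differ in $O(m/\ell)$ pixels. By Lemma 2, passing from a pixel to its net point therefore changes $V$ by $o_{\mathbb P}(1)$, uniformly on $\mathbf B$.

For (iii), let $\gamma>0$ be a small constant and put
$$\xi(x)=n^{2sX(x)+2tV(x)-s^2-t^2}\,\mathbf 1\{|X(x)-s|\le\gamma,\ |V(x)-t|\le\gamma\}.$$
We have $\mathbf 1\{\pm(X-s)>\gamma\}\le n^{\pm2\gamma(X-s)-2\gamma^2}$, and similarly for $V$. So by (12) the indicator removes only $O(n^{-\gamma^2})$ from the mean, and $\mathbb E\xi(x)=1+o(1)$. We divide $\sum_{x,x'\in\mathbf G}\mathbb E\xi(x)\xi(x')$ into three parts.

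- Since $\xi\le n^{s^2+t^2+2(s+t)\gamma}$, the terms with $x=x'$ contribute $o(|\mathbf G|^2)$.
- If $x\ne x'$, and either $t=0$ or the patches are disjoint, we drop the indicators. Lemma 2 gives $\mathbb E\xi(x)\xi(x')\le1+o(1)$.
- If $t>0$, then $a+t^2\le b$. For the $O(m|\mathbf G|)$ pairs of distinct overlapping patches, we bound the factor $n^{2tV(x')-t^2}$ by $n^{t^2+2t\gamma}$. The product of the remaining factors has mean at most $1+o(1)$ by Lemma 2. These pairs contribute at most $|\mathbf G|\,n^{b+2t\gamma+o(1)}=o(|\mathbf G|^2)$.

By Chebyshev's inequality, whp $\sum_{\mathbf G}\xi\ge|\mathbf G|/2$. Dividing by the upper bound on $\xi$ proves (iii).

*Step 3: the pixels of $\mathbf B$ are outranked.* Put $\zeta=(g-b)/6$, and choose $\varepsilon\le\zeta$ with $(2\sigma_{12}+3\sigma_2)\varepsilon\le\sigma_{12}\zeta/2$. Give $x\in\mathbf B$ the label $(s,t)$, where $s$ and $t$ are $X^+(x)$ and $\min(V^+(x),t_*)$ rounded down to multiples of $\varepsilon$.

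By (ii), whp $X<2$ on $\mathbf B$, so the labels lie in a fixed finite set. By (i) and (ii), whp each nonempty class has at most $n^{b-s^2-t^2+\varepsilon}$ elements, so that $s^2+t^2\le b+\varepsilon<1$, and its elements satisfy
$$\Xi\le\sigma_{12}(s+\varepsilon)+\sigma_2(t+2\varepsilon).$$
Since $(s+\zeta)^2+t^2\le s^2+t^2+3\zeta<g$, we may apply (iii) at $(s+\zeta,t)$. It provides at least $n^{g-s^2-t^2-3\zeta-\varepsilon}$ pixels of $\mathbf G$, which is at least $n^\zeta$ times the size of the class. For every such pixel $x'$ and every $x$ in the class,
$$\Xi(x')-\Xi(x)\ge\sigma_{12}\zeta/2.\tag{13}$$

*Step 4: the test image.* Let $Y$ have the intensity (4), with $\varsigma=\operatorname{sign}\kappa(\mu)$ if $d$ is not calibrated and $\varsigma=1$ otherwise. Couple $Y$ and $Y^0$ independently across pixels, so that they differ at each pixel with probability at most $\delta$. After centring, $S(x)-S^0(x)$ is a local sum of variance $O(m\delta\ell^{2p})=o(m)$. Hence, uniformly in $x\in\mathbf B$ and $x'\in\mathbf G$,
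$$S(x)-S(x')=\mathbb ES(x)-\mathbb ES(x')+\sqrt{2m\ell}\,\big(\Xi(x')-\Xi(x)+o_{\mathbb P}(1)\big).$$
If $d$ is not calibrated, (5) is nonnegative. If $d$ is calibrated, then $|\partial_2D|\le C\delta$ on $[\mu-\delta,\mu+\delta]^2$, and the modulus of (5) is at most
$$C\delta^2\min(m,nr^2)\le C\sqrt{m\delta^4nr^2}\le C\sqrt{\varepsilon_0m\ell}.$$
In both cases, for small $\varepsilon_0$, whp (13) implies $S(x)>S(x')$. Each class then has weight at most $n^{-\zeta}w(\mathbf G)$. There are boundedly many classes, so whp $w(\mathbf B)\le w(\mathbf G)$, and Lemma 1 applies. ∎

### 6.6 Proof of Theorem 5

Lemmas 2 and 3, inequality (9), and the bounds on the weights in Section 6.4 do not rely on the splitting. Put $T=mH^2$ and $\epsilon(x)=Y(x)-f(x)$.

Suppose that $m\ge m_*$ and $\omega=\ell^p/T\to0$. Changing one count changes each score by $O(\ell^p)$, hence each weight by a factor $1+O(\omega)$. Let $w_x$ be the value of $w(x)$ when $Y(x)$ is set to zero, and $w_{x,y}$ its value when both $Y(x)$ and $Y(y)$ are set to zero. Then
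$$|w(x)-w_x|+|w_x-w_{x,y}|\le C\omega\,w(x),\tag{14}$$
and $w_x$ is independent of $\epsilon(x)$.

**Part (b).** Only the noise term $\sum w(x)\epsilon(x)$ needs a new bound. Here $\omega\asymp\ell^p\tau$. For $x\ne y$, independence gives
$$\mathbb E\,w_xw_y\epsilon(x)\epsilon(y)=\mathbb E\,(w_x-w_{x,y})(w_y-w_{y,x})\epsilon(x)\epsilon(y).$$
Using (14) and $\mathbb E\max_x\epsilon(x)^2\le C\ell^2$, we obtain
$$\mathbb E\Big(\sum w(x)\epsilon(x)\Big)^2\le C\,\mathbb E\sum w(x)^2+C\omega^2\ell^2\le C\tau.$$

**Part (a).** We distinguish three cases.

*Case 1: $m<m_*$.* Compare the constant image $\mu$ with the image (4) having $\varsigma=-1$ and $\delta=1/(m_*\ell^4)$. Couple them so that the counts agree where the intensities agree, and whp agree on the reference patch. This is possible since $m\delta\to0$.

Let $\mathbf A=\{x\in\mathbf W:\|x-x_0\|\le r+\eta\}$, so that $|\mathbf A|/|\mathbf G|\le C\delta^2$. Apply Lemma 3 to $\mathbf B_0$ and to $\mathbf A\setminus\mathbf B_0$, with $\theta=\delta/\ell^2$. It shows that whp $w(\mathbf A)\le2\theta$ in both images. Whp the scores and counts outside $\mathbf A$ coincide, and all counts are at most $\ell$. The two estimates then differ by $O(\theta\ell)=o(\delta)$, while their targets differ by $\delta$. So one of the risks is at least $c\delta^2$.

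In the other two cases we use the image of (9), with the constant $\delta$ chosen so that $f(x_0)$ is not an integer. By (6), whp the scores in $\mathbf B$ exceed those in $\mathbf G$ by at least $c_1m$, and so $w(\mathbf B)\le1/2$.

*Case 2: $m\ge m_*$ and $T\ge\ell^{p+1}$.* By (14), $\mathbb E\sum w(x)\epsilon(x)=O(\omega)\to0$. Hence $|\mathbb E\widehat f(x_0)-f(x_0)|\ge\delta/4-o(1)$.

*Case 3: $m\ge m_*$ and $T<\ell^{p+1}$.* We show that one pixel takes almost all the weight. Let $x_1,x_2$ have the two smallest scores in $\mathbf W\setminus\mathbf B$, and let $\gamma=S(x_2)-S(x_1)\ge0$. The patches centred in this set avoid the reference patch, because $2\eta<3r/4$. Resample each count of the reference patch independently with probability $q=\ell^{-2}$, and call the new scores $S'$.

Fix $j$ such that $d(\cdot,j)-d(\cdot,0)$ is not constant. By Lemma 2, with probability $1-O(n^{-3})$ the following hold for all distinct $x,x'\in\mathbf W\setminus\mathbf B$.

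- The drift $\mathbb E[S'(x)-S(x)\mid Y]$, which is $q$ times a local sum, is $O(q\sqrt{m\ell})$.
- At least $cm$ offsets $u$ satisfy $Y(x+u)=j$ and $Y(x'+u)=0$.

Given such a $Y$, the difference $S'(x_1)-S'(x_2)$ is a sum of independent terms bounded by $C\ell^p$, and its variance is $v\ge cqm\ge\ell^{2p}$. Its fourth central moment is therefore $O(v^2)$. By Hölder's inequality its mean absolute deviation is at least $c\sqrt v$. Thus
$$\mathbb E\big[(S'(x_1)-S'(x_2))^+\mid Y\big]\ge c_2\sqrt{qm}-\gamma-Cq\sqrt{m\ell}.$$
The minima of $S$ and $S'$ over $\mathbf W\setminus\mathbf B$ have the same law, and $\min S'\le S'(x_1)-(S'(x_1)-S'(x_2))^+$. Taking expectations,
$$0=\mathbb E(\min S'-\min S)\le Cq\sqrt{m\ell}-\frac{c_2}2\sqrt{qm}\;\mathbb P\Big(\gamma\le\frac{c_2}2\sqrt{qm}\Big)+o(1).$$
The last probability is therefore $O(\sqrt{q\ell})=o(1)$. So whp $\gamma\ge c\sqrt m/\ell\ge cT\ell^2$, and every pixel other than $x_1$, including those of $\mathbf B$, has weight at most $e^{-c\ell^2}$. It follows that whp $\widehat f(x_0)=Y(x_1)+o(1)$. Since $Y(x_1)$ is an integer and $f(x_0)$ is a fixed non-integer, the risk is at least $c$. ∎
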